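# Exact Goodput Asymptotics for Deep Beacon-Less IEEE 802.15.4 Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-hop IEEE 802.15.4 networks are usually analysed by treating the nodes as independent. We analyse the unslotted protocol without this approximation, in the limit of many hops. The model retains queues, backoffs, hidden nodes and discards. It assumes error-free links, a fixed and not too short packet length, and interference only along the routing tree.

Suppose that frames are unacknowledged, or that there are no hidden nodes, or that the first backoff window is wide. Then the capacity of an $n$-hop line is asymptotically $1/(\sigma\sqrt{\pi n})$, where $\sigma$ is the standard deviation of the first backoff. With one-hop carrier sensing, every fixed Poisson load gives this goodput. At small fixed loads, the fixed point equations of Srivastava and Kumar instead predict order $1/n$ without retransmissions and $n^{-1/4}$ with three. Under the same conditions, a heat equation gives the limiting goodput of any tree of fixed shape whose branches have length of order $n$ and whose total load is of order $n^{-1/2}$.

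The remaining default configuration, with both hidden nodes and retransmissions, behaves differently. For transmissions of at least 120 symbols, a line delivers almost every packet at loads of order $n^{-1/2}$. Hidden nodes then raise the capacity of a deep line by an unbounded factor.

## I. Introduction

A node in a beacon-less IEEE 802.15.4 network discards a packet after a few failed channel assessments or transmissions. Srivastava and Kumar [1] modelled trees of such nodes and found that these discards limit performance well before delay does. The basic question is therefore how much traffic reaches the base station (BS), and how this depends on the depth of the network.

The answer in [1] rests on a *decoupling approximation*, in which each node sees only the time averages of its neighbours. An exact analysis has to deal with queues that interact in both directions and non-monotonically, and that need not be stable. I know of no earlier exact result on the end-to-end goodput of this protocol over many hops. Table I lists the closest work.

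**Table I. Earlier work on the throughput of long routes.**

| Authors | Scenario and limitations | Approach |
|---|---|---|
| Srivastava et al. [1], [2]; Di Marco et al. [3]; Meier and Turau [4] | Multi-hop IEEE 802.15.4 with hidden nodes; approximate | Per-node models coupled through fixed point equations |
| Momčilović and Squillante [5] | A line of loss stations; no medium access protocol | Maximum throughput for exponential service; asymptotic throughput under critical loading for general service |
| Arratia [6]; Bramson and Griffeath [7]; Doering and ben-Avraham [8] | Particles that merge on contact | Duality and empty-interval equations; square-root decay of the density; an Airy law under steady input |

### Our Contribution

We show when the protocol belongs to the class of systems in the last two rows of the table, and exhibit a default configuration in which it does not. The limiting formulas for merging particles come from that literature. What is new is their derivation from CSMA/CA, where packets queue, block and delay one another, and can be lost in groups.

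Under the simplifications (S1)–(S5) and condition (C) of Section III, we determine the capacity of a deep line and its goodput at every Poisson load for one-hop sensing (Theorem 1). We also determine the goodput of deep, lightly loaded trees (Theorem 2). Theorem 3 shows that the square-root law fails for hidden nodes with retransmissions, when packets are long relative to the backoff window. Proposition 4 shows that decoupling can give the wrong power of $n$.

Section II describes the protocol. Section III states and proves the theorems. Section IV evaluates them and compares them with [1], and Section V lists what remains open.

## II. Unslotted CSMA/CA

Time is measured in symbols of 16 µs, and events occur at integer times. Each node has an infinite first-in first-out queue.

To send its head-of-line packet, a node makes an *attempt*. It waits for a random backoff, a whole number of 20-symbol slots, and then performs a clear channel assessment (CCA). If a CCA begun at time $c$ succeeds, the node transmits during $[c+20,\,c+20+T)$. If it fails, another backoff begins at $c+8$, except that the fifth failure in an attempt discards the packet at $c+8$.

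A successful transmission moves the packet to the node's parent. A failed one is followed at once by a new attempt, except that the $r$-th failure discards the packet. The unacknowledged mode, which is the one simulated in [1], has $r=1$. The default acknowledged mode has $r=4$. In the standard, the first backoff of an attempt is uniform on $\{0,\dots,W\}$ with $W=2^{\mathit{macMinBE}}-1$, and by default $W=7$.

## III. Analytical Model

The network is a tree rooted at the BS, which never transmits. We make the following simplifications.

**(S1)** A CCA fails exactly when another node within $R\ge1$ hops is transmitting at its start.

**(S2)** A transmission fails exactly when it overlaps a transmission by its receiver or by another neighbour of its receiver. *So $R=1$ gives hidden nodes, and $R\ge2$ gives none.*

**(S3)** The period $T$ is fixed and includes any acknowledgement, as in [1]. It satisfies $T\ge\max(100,20R)$.

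**(S4)** Backoffs are independent. Each of the five stages has a fixed bounded law that gives positive probability to 0. The first stage has support $\{0,\dots,W\}$, with $W\ge7$.

**(S5)** Unless stated otherwise, node $v$ generates an independent Poisson number of packets at each time, with mean $\lambda_v$.

An undisturbed hop lasts $\xi=20U+20+T$ symbols, where $U$ is a first backoff. Put $\mu=\mathbb E\xi$ and $\sigma^2=\operatorname{Var}\xi$. Theorems 1 and 2 assume

$$R\ge2\qquad\text{or}\qquad 20W>(r-1)(T+52)+32. \tag{C}$$

This holds whenever $r=1$. It also holds for $r=4$ and $T\le300$ when *macMinBE* is at least 6.

The network starts empty. Fix any horizons $\tau=\tau_n\ge n^3$, and let the *goodput* $\theta$ be the expected number of deliveries by time $\tau$, divided by $\tau$. As $\tau_n$ is arbitrary, the results also apply to the upper and lower long-run mean rates, with no stability assumption.

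### A. Main Results

The *line* has nodes $0,\dots,n$, with a single source of rate $\lambda=\lambda_n>0$ at node 0 and the BS at node $n$. Its *capacity* is $\sup_\lambda\theta$.

**Theorem 1.** *Consider the line under (C), as $n\to\infty$.*

*(a) Uniformly over all generation processes that are independent of the backoffs, $\theta\le(1+o(1))/(\sigma\sqrt{\pi n})$.*

*(b) If $R=1$, or if $\lambda_n\to0$, then*

$$\theta=(1+o(1))\,\lambda\,e^{\lambda^2\sigma^2n}\operatorname{erfc}(\lambda\sigma\sqrt n). \tag{1}$$

*In particular, the capacity is asymptotic to $1/(\sigma\sqrt{\pi n})$, and for $R=1$ every fixed load attains it.*

Next fix a finite rooted tree $\mathcal T$ with positive edge lengths, viewed as a metric space. Replace each edge of length $d$ by a path of $\lceil nd\rceil$ hops, and place the nodes at the corresponding points of $\mathcal T$. Let $B_\ell$ be Brownian motion of variance $2\sigma^2$ per unit length that starts from $\ell$ at the root and runs towards the leaves. It is absorbed at 0, and continues independently along each branch after a junction.

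**Theorem 2.** *Assume (C), and suppose that $\sqrt n\sum_v\lambda_v\delta_v$ converges weakly to a finite nonzero measure $\Lambda$ on $\mathcal T$. Then*

$$\sqrt n\,\theta\ \to\ \Theta:=\lim_{\ell\downarrow0}\frac1\ell\Big(1-\mathbb E\exp\Big\{-\int_{\mathcal T}B_\ell\,d\Lambda\Big\}\Big). \tag{2}$$

When $\Lambda$ consists of atoms and a density $\lambda(x)$, the Feynman–Kac formula turns (2) into a single pass from the leaves to the root. Start with $E=1$. Along each edge solve

$$\partial_xE=\sigma^2\partial_\ell^2E-\lambda(x)\,\ell E,\qquad E(x,0)=1.$$

Multiply by $e^{-b\ell}$ at an atom of mass $b$, and multiply the incoming solutions at a junction. Then $\Theta=-\partial_\ell E(\mathrm{root},0)$.

**Theorem 3.** *Consider the line with $R=1$, $r\ge2$ and $T\ge20W-20$. If $\lambda\sqrt n\to\kappa\in(0,\infty)$, then $\theta/\lambda\to1$. Consequently $\sqrt n$ times the capacity tends to infinity.*

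For the default window and $T\ge120$, these results cover all four combinations of hidden nodes and acknowledgements.

### B. Crowding Leads to Discards

We switch the sources off after $\tau$, which does not affect $\theta$. We attach independent backoff variables to every node, time and stage, to be used when needed. The state at time $t$ is taken after packet movements and before the backoffs drawn at $t$. Constants $C$ depend only on the protocol and on $\mathcal T$.

The CCA rule has an immediate consequence.

**(F)** Transmissions by nodes that sense each other either start less than 20 symbols apart, or are separated by at least 20 symbols. Successive transmissions by one node are also separated by at least 20 symbols.

Let $S$ bound the time a packet spends at the head of a queue, and put $D=(R+3)(S+2)$. Call the point $(v,t)$ *crowded* if at least two packets are within $D$ hops of $v$ at time $t$. For the constant $K\ge D$ of the next lemma, call $v$ *ordinary* if no leaf, junction or root lies within $K$ hops of it.

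**Lemma 1.** *There are $K$ and $p>0$ with the following property. Let $v$ be ordinary, with total generation rate at most 1 within $K$ hops. Suppose that either*

*(a) $(v,t)$ is crowded and (C) holds, or*

*(b) at time $t$, node $v$ holds at least two packets and its parent holds none.*

*Then, given the past, a packet is discarded within $K$ hops of $v$ during $(t,t+K]$ with probability at least $p$.*

*Proof.* With probability at least $e^{-K}$, nothing is generated in this space-time box. Condition on that event, and on all randomness except the backoff variables of the box, including those at time $t$. Boundedly many variables remain, so it suffices to find values for them that force a discard. Suppose there are none. We set the variables to zero, with the exceptions described below. All times and distances in the argument are bounded independently of $K$, and we take $K$ larger than these bounds.

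*Step 1: overlaps.* Suppose that two nodes that sense each other make overlapping transmissions, one of which belongs to an attempt begun at $c_0\ge t$ with zero backoffs. That transmission starts at some $s\in[c_0+20,c_0+52]$. By (F), the other starts at some $s'\in(c_0,c_0+72)$.

Change the first backoff of the attempt to the least $k$ with $c_0+20k\ge s'$, so that $k\le4$. The other node's CCA is at $s'-20<s$ and is unaffected. All five CCAs of the modified attempt now lie in $[s',s'+52)$ and fail. This is a discard, so no such overlap can occur.

*Step 2: catching up.* In case (a), choose consecutive packets near $v$, with $A$ ahead of $B$. From time $t+S$, let the first backoff of $A$ at each node be $W$, until $A$ and $B$ are at the same node. Each new hop of $A$ takes at least $20W+20+T$ symbols. Each hop of $B$ takes at most $r(T+52)$. If $R\ge2$, it takes at most $T+52$, since Step 1 excludes failed transmissions.

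By (C), $B$ is strictly faster. So at a bounded time, no earlier than $t+S$, some node $j$ holds both packets. All later backoffs are zero. In case (b), take $j=v$ at time $t$.

*Step 3: the collision.* Within $S$ symbols, at a time $s$, the head packet of $j$ moves to the parent. Node $j$ begins a new attempt and transmits throughout $[s+52,s+20+T)$. The parent is nonempty during this interval and uses zero backoffs, so it is never silent for more than 52 symbols. As $T-32>52$, the two nodes overlap, contrary to Step 1. ∎

A *mark* is either a discard, or a crowded point $(v,t)$ at which $v$ holds a packet. Under (C), Lemma 1 bounds the expected number of marks at ordinary nodes by $C$ times the expected number of nearby discards. At each of the boundedly many other nodes, a packet accounts for at most $S+1$ marks. So, if the total generation rate is at most 1,

$$\mathbb E[\text{number of marks}]\le C\,\mathbb E[\text{number of packets generated}]. \tag{3}$$

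On the line, let $\tau\nu_i$ be the expected number of arrivals at node $i\ge1$ by time $\tau$, and let $\tau u_i$ be the expected number of marks there by time $\tau$. Then $1\ge\nu_1\ge\dots\ge\nu_n=\theta$. For any generation process independent of the backoffs, the same argument gives

$$\sum_{i\ge m}u_i\le C\nu_{m-K}+C/\tau\qquad(m>K). \tag{4}$$

### C. The Upper Bound

Condition on the generation process. Let $t_1<t_2<\cdots$ be the arrival times at node $i$, and let $G_k=t_{k+1}-t_k$, with $G_k=\infty$ after the last arrival. Define

$$\Psi_i(f)=\frac1\tau\,\mathbb E\sum_{t_k\le\tau}f(G_k),\qquad Pf(g)=\mathbb Ef(g+\xi'-\xi),$$

where $\xi'$ is an independent copy of $\xi$. We use functions $f$ that are increasing on $[-S,\infty]$ with $\operatorname{Lip}(f)\le1$ there, are concave on $[0,\infty)$, and satisfy $f(0)=0$ and $f(\infty)=1$. All gaps but the last sum to at most $\tau$, so

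$$\Psi_i(f)\le\min\{\nu_i,\ f'(0)+1/\tau\}. \tag{5}$$

**Lemma 2.** *For $D<i<n$, we have $\Psi_{i+1}(f)\le\Psi_i(Pf)+C\operatorname{Lip}(f)\,u_i+C/\tau$.*

*Proof.* Let $d_k$ be the time at which the $k$-th arrival leaves node $i$, by success or by discard. Let $\xi_k$ be the hop time given by the first-stage variable at $(i,t_k)$. If $(i,t_k)$ is not crowded, then $d_k=t_k+\xi_k$. In all cases $d_{k+1}\le\max(d_k,t_{k+1})+S$. Hence

$$d_{k+1}-d_k\le G_k+\xi_{k+1}-\xi_k+2S\cdot\mathbf 1\{(i,t_k)\text{ or }(i,t_{k+1})\text{ is crowded}\}.$$

The arrivals at $i+1$ form a subset of the $d_k$, and $f$ is subadditive on $[0,\infty)$. So the sum defining $\Psi_{i+1}(f)$ is at most $1+\sum_{t_k\le\tau}f(d_{k+1}-d_k)$.

Suppose that $(i,t_k)$ is not crowded. By the choice of $D$, packet $k$ reaches node $i+R+2$, or the BS, before any packet behind it comes within range. Thus $G_k$ depends only on the state at $t_k$ and on later backoffs at nodes below $i$. Given the past, it is independent of $\xi_k$. The variable $\xi_{k+1}$ is fresh at time $t_{k+1}$. On this event, therefore, $f(G_k+\xi_{k+1}-\xi_k)$ and $Pf(G_k)$ have the same expectation. On its complement they differ by at most $2S\operatorname{Lip}(f)$. Summing over $k$ proves the lemma. ∎

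*Proof of Theorem 1(a).* Take $f(g)=1-e^{-ag}$ with $a$ small. Then $Pf\le f-\sigma^2a^2e^{-ag}$. Put $\rho_i=\Psi_i(e^{-a\,\cdot})$, so that $\nu_i=\rho_i+\Psi_i(f)$. Lemma 2 and (4) give

$$\sigma^2a^2\sum_{i=m}^{m'-1}\rho_i\le\Psi_m(f)+Ca\,\nu_{m-K}+Cn/\tau. \tag{6}$$

First take $a=m^{-1/2}$ and $m'=2m\le n$. By (5) and (6), some $i\in[m,2m)$ has $\nu_i\le C/\sqrt m$. Monotonicity gives

$$\nu_m\le C/\sqrt m\qquad(1\le m\le n). \tag{7}$$

Now fix a small $\delta$ and a large $A$. Take $a=A/\sqrt n$, $m=\lceil(1-\delta)n\rceil$ and $m'=n$. For large $n$, (5)–(7) give an $i\in[m,n)$ with $\rho_i\le C/(\delta A^2\sqrt n)$.

Let $f_k(g)=\operatorname{erf}(g/(2\sigma\sqrt k))$ and $k_0=1/(4\sigma^2a^2)$. Then $f\le f_{k_0}$ on $[0,\infty)$. Taylor's theorem gives $|Pf_k-f_{k+1}|\le Ck^{-3/2}$. Apply Lemma 2 repeatedly, from $i$ down to $j=\lceil\delta n\rceil$. By (4) and (7), the errors total $O(1/n)$ for fixed $\delta$ and $A$. Therefore

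$$\theta\le\rho_i+\Psi_j(f_{k_0+i-j})+O(1/n)\le\frac{C}{\delta A^2\sqrt n}+\frac1{\sigma\sqrt{\pi(i-j)}}+O(1/n).$$

Let $n\to\infty$, then $A\to\infty$, then $\delta\to0$. ∎

### D. Heirs and Traces

For the matching lower bound, we show that losing a packet amounts to merging it with another.

The *heir* of a discarded packet is the packet whose transmission spoiled its last CCA or its last transmission. Ties are broken by a fixed rule. Thus:

**(H)** The heir is known at the time of the discard, and was within $R+1$ hops of it at some time in the preceding $T+8$ symbols.

The *zone* of a junction is the set of nodes within $K$ hops of it.

**Lemma 3.** *(a) There is no cycle of heirs among packets discarded outside the zones.*

*(b) On the line with $R=1$, heirs can be re-chosen so that (H) holds and there are no cycles. Moreover, the heir of a packet discarded at node $y$ is thereafter never below $y-1$, and is not discarded below $y$.*

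*Proof.* (a) For a transmission $F$ starting at time $s$ from a node of depth $-x$, put $\Phi(F)=s+wx$. Here $w=T/2$ if $R=1$, and $w=20$ otherwise. Let $F$ be any transmission of a packet discarded outside the zones, and let $F'$, with parameters $s',x'$, be the transmission that caused the discard. It suffices to show that $\Phi(F')>\Phi(F)$.

If the discard is by collision, we may take $F$ to be the packet's last transmission. Then $x'-x\in\{1,2\}$. If the two nodes sense each other, then $s'>s-20$ by (F). Otherwise $R=1$, $x'=x+2$ and $s'>s-T$. Either case gives the inequality.

If the discard is by CCA failure, the fifth CCA is at least 32 symbols after $F$ ends. So $s'>s+32$ and $x'\ge x-R$. If $x'\ge x$, we are done. Otherwise the two nodes sense each other, and (F) gives $s'\ge s+T+20$. Then $\Phi(F')-\Phi(F)\ge T+20-wR>0$ by (S3).

(b) Change the rule only when the last CCA, at node $y$ and time $c$, fails and node $y+1$ held a packet during $[c-T,c]$. In that case choose such a packet.

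Every heir now comes from a node above $y$, unless $y+1$ was empty throughout $[c-T,c]$ and the CCA was blocked by $y-1$. In that case, by (F), node $y$ does not transmit during the blocking transmission. So $y+1$ stays empty, the transmission succeeds, and the heir reaches $y$ behind the discarded packet. Hence the pair (node of discard, time of discard) increases lexicographically along every chain of heirs. The other assertions follow. ∎

A *trace* starts on a packet at a stopping time. At time $t$ it sits on the first packet in the chain of heirs that has not been discarded by $t$. It *ends* when that packet has been delivered, and the packet is then called its *end*. It *fails*, and is stopped, if it reaches a discard in a zone. Two traces that sit on the same packet agree from then on.

The *offset* of a point $(v,t)$ is $t+\mu\operatorname{depth}(v)$. Let $h(t)$ and $Y(t)$ be the depth and offset of a trace. The trace takes a *step* when the packet it was already following arrives at a new node other than the BS. Each step has a fresh copy of $\xi$, given by the first-stage variable at that node and time. Let $N(t)$ count the steps, and let $M(t)$ be the sum of their values $\xi-\mu$. The trace *collects* the crowded points it occupies and the discards it passes. By Lemma 3, it collects no mark twice.

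**Lemma 4.** *Over any time interval in which a trace collects $k$ marks and does not fail,*

$$|\Delta Y-\Delta M|+|\Delta h+\Delta N|\le C(1+k).$$

*If it passes several discards at one instant, the $l$-th lies within $Cl$, in both hops and time, of the first.*

*Proof.* Suppose it passes $m$ discards at time $t$, which occurred at points $(x_l,t_l)$ with $t_l\le t_1=t$. Let $(x_{m+1},t_{m+1})$, with $t_{m+1}=t$, be the point where it lands. Packets move at most one hop per symbol, so (H) gives

$$t_{l+1}\ge t_l-T-8,\qquad \operatorname{dist}(x_l,x_{l+1})\le R+1+(t_{l+1}-t_l+T+8).$$

Summing proves the second assertion and bounds the jump by $Cm$ hops.

Now cut the interval at the steps. A complete piece with no marks is an undisturbed hop, so $Y$ changes by exactly $\xi-\mu$. A piece with $k'$ marks lasts at most $(S+1)(k'+1)$ symbols, because a packet that is alone moves or is discarded within $S$ symbols. Its jumps total at most $Ck'$ hops. Add the contributions of the pieces. ∎

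### E. Traces Coalesce

We launch traces from a Poisson process of *launch points* $(v,t)$, independent of the backoffs. Their times fill $[0,\tau]$ or $[0,\tau-n^2]$. A *fraction* of launch points means a ratio of expected counts, and *typical* refers to the corresponding Palm probability. Assume the following.

1. The launch rates, multiplied by $\sqrt n$, converge weakly to a finite measure $\Lambda$ on $\mathcal T$, possibly zero.
2. A typical trace starts within $o(\sqrt n)$ hops and symbols of its launch point, in probability.
3. The expected number of marks that traces can reach within $n^2$ symbols of launch is $o(\sqrt n)$ times the expected number of launch points.

**Lemma 5.** *For each $\varepsilon\in(0,1)$, the fraction of traces that collect more than $\varepsilon\sqrt n$ marks tends to zero.*

*Proof.* We count from the side of the marks, as in the mass-transport method [9]. By Lemma 4, until a trace has collected $\varepsilon\sqrt n$ marks, it takes at most $Cn$ steps and $Cn$ symbols. By Doob's inequality, $|M|\le L\sqrt n$ over these steps, except with probability $C/L^2$. Apart from this and a further $o(1)$ fraction, its first $\varepsilon\sqrt n$ marks have offsets within $(L+C)\sqrt n$ of its launch offset.

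Call a launch point *sparse* if at most $N_0$ launch points have offsets within $2(L+C)\sqrt n$ of its own. For fixed $L$, the non-sparse fraction tends to zero as $N_0\to\infty$, uniformly in $n$. Each mark is charged to at most $N_0$ sparse traces. So the remaining traces with too many marks have expected number at most $N_0/(\varepsilon\sqrt n)$ times the expected number of reachable marks. Use assumption 3, and let $n$, $N_0$ and $L$ tend to infinity in that order. ∎

The same charging gives two further facts.

- If the expected number of discards in the zones is a vanishing fraction of the expected number of launch points, then a vanishing fraction of traces fail.
- Any vanishing fraction of traces is, with probability tending to one, absent from the window of offsets within $L\sqrt n$ of a typical launch point.

**Lemma 6.** *Suppose also that a vanishing fraction of traces fail. Then the expected number of distinct ends delivered by time $\tau$, per launch point, tends to $\Theta/\Lambda(\mathcal T)$. If $\Lambda=0$, it tends to 1.*

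*Proof.* Scale depth by $n$ and offsets by $\sqrt n$. The launch points in the window of radius $L$ around a typical one converge to a Poisson process of intensity $\Lambda\otimes dy$, together with the typical point. With probability tending to one, none of their traces fails and each collects $o(\sqrt n)$ marks.

*Step 1: Brownian paths.* Number these traces. Give each the random walk formed by its steps until it merges with a lower-numbered trace, continued by independent increments. Every backoff variable is assigned to at most one walk, and is assigned before it is revealed. The walks are therefore independent of each other and of the launch points. By Lemma 4 and Donsker's theorem, up to merging, the offsets converge as functions of depth to independent Brownian motions of variance $\sigma^2$.

*Step 2: merging.* Two traces cannot merge before their limiting paths meet on the common part of their routes. For the converse, start at the first time that both are on that common part with $|Y^a-Y^b|\le\delta\sqrt n$. At equal times, $Y^a-Y^b=\mu(h^a-h^b)$. So, before merging, this difference vanishes or changes sign only when one of the traces collects a mark.

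Apply Lemma 4 on each stretch of constant sign. Until merging, $|Y^a-Y^b|$ equals its initial value, plus a martingale with bounded increments, plus $O(1+\text{marks})=o(\sqrt n)$. It is nonnegative, so optional stopping shows that it reaches $\sqrt{\delta n}$ before merging with probability at most $C\sqrt\delta+o(1)$.

On the other hand, two independent Brownian motions at distance at most $\delta$ separate to distance $2\sqrt\delta$ within depth $\sqrt\delta$, with probability tending to one as $\delta\to0$. So, with high probability, the traces merge within $\sqrt\delta\,n$ hops. Almost surely, the limiting paths do not meet exactly at the root or at the start of their common route. Hence the traces converge to coalescing Brownian motions, and two have the same end precisely when their limits coalesce, with probability tending to one.

*Step 3: counting.* Let $m_L$ be the number of traces in the window that have the same end as the typical trace, including itself. The expected number of distinct ends per launch point is at most $\mathbb E[1/m_L]+o(1)$.

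For a lower bound, keep only the traces whose end is delivered by time $\tau$, and within $L\sqrt n/2$ of their launch offset. This removes a fraction at most $C/L^2+o(1)$. Kept traces with the same end lie in each other's windows. So the number is at least $\mathbb E[1/m_L]-C/L^2-o(1)$.

The same two bounds hold in the Brownian system. Letting $n\to\infty$ and then $L\to\infty$ identifies the limit as the density of Brownian particles at the root, divided by $\Lambda(\mathcal T)$. If $\Lambda=0$, then $m_L\to1$.

*Step 4: the density.* Coalescing Brownian motions can be coupled with backward coalescing Brownian motions that they do not cross [6], [10]. Use independent couplings on different edges. An interval of length $\ell$ at the root is empty exactly when no Poisson point lies between the backward paths from its endpoints. The distance between these paths is $B_\ell$. So the interval is empty with probability $\mathbb E\exp\{-\int B_\ell\,d\Lambda\}$. The particles form a simple stationary point process, whose density is therefore (2). ∎

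### F. Trees

*Proof of Theorem 2.* Launch a trace from every generated packet. Assumptions 1 and 2 are immediate, and (3) gives assumption 3. Every delivered packet is the end of its own trace. By Lemma 6, it remains to show that a vanishing fraction of packets is discarded in the zones.

Fix a junction, and consider the packets whose routes come within $2K$ hops of it. Give each the walk formed by its own steps, continued independently after its discard. These walks are independent of each other and of the generation times. They predict an offset for each packet at the junction; for a packet born below the junction, use its launch offset. By the displacement theorem, the predicted offsets form a Poisson process of rate $O(n^{-1/2})$.

Call a packet *exceptional* if another predicted offset lies within $\varepsilon\sqrt n$ of its own, or if its actual offset near the junction ever differs from the prediction by more than $\varepsilon\sqrt n/3$. By Lemmas 4 and 5, the exceptional fraction is $O(\varepsilon)+o(1)$.

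Two non-exceptional packets are never near the junction within $T+8$ symbols of each other. So each discard in the zone either removes an exceptional packet or is caused by a nearby transmission of one. A packet makes boundedly many transmissions there, and each causes boundedly many discards. Let $\varepsilon\to0$. ∎

### G. The Line at Arbitrary Load

For a line of unit length with an atom $\kappa$ at its leaf, the reflection principle evaluates (2) as

$$\Theta(\kappa)=\kappa\int_0^\infty e^{-\kappa y}\,\frac{e^{-y^2/(4\sigma^2)}}{\sigma\sqrt\pi}\,dy=\kappa\,e^{\kappa^2\sigma^2}\operatorname{erfc}(\kappa\sigma).$$

This tends to $1/(\sigma\sqrt\pi)$ as $\kappa\to\infty$.

*Proof of Theorem 1(b).* We may pass to subsequences. If $\lambda\sqrt n$ has a finite limit, (1) follows from the preceding proof, which also covers the limit zero.

Suppose that $\lambda\sqrt n\to\infty$. Place launch points at node 0 at rate $\kappa/\sqrt n$ during $[0,\tau-n^2]$, independently of the network. We will start their traces so that assumptions 2 and 3 hold. A line has no zones, so Lemma 6 then gives $\liminf\sqrt n\,\theta\ge\Theta(\kappa)$. Letting $\kappa\to\infty$ and using part (a) finishes the proof.

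*Case $\lambda\to0$.* Start each trace on the next packet generated. The wait is of order $1/\lambda=o(\sqrt n)$. By (3), the expected number of marks is $o(\tau)$, as required.

*Case $R=1$ and $\lambda\ge\lambda_0>0$.* Use the heirs of Lemma 3(b). Start each trace on a packet at node $j$ or $j+1$, at the first time there is one. It can then collect marks only at nodes $j-1$ and above. By (4) and (7), their expected number by time $\tau$ is $O(\tau/\sqrt j)$.

We claim that, from any state, the expected wait is bounded by a constant depending only on $j$ and $\lambda_0$. Taking $j\to\infty$ sufficiently slowly then gives both assumptions.

To prove the claim, suppose that nodes $j$ and $j+1$ stay empty, and that all new backoffs below $j$ are zero. Call the highest nonempty node below $j$ the *front*, with value $-1$ if there is none. If the front ever increases, the responsible packet makes its CCA on arrival, when the node behind it is silent. Nothing lies ahead of it, so it continues undisturbed to $j$.

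After $S$ symbols, the old backoffs have expired. A front node that is waiting for the channel then makes a CCA every 8 symbols. By (F), the node behind it leaves silences of at least 20 symbols. So the front cannot stay at one node for more than $C$ symbols: that node would transmit successfully.

Within $S+Cj$ symbols, therefore, the front increases or drops to $-1$. If a packet is also generated at the end of this period, the front must have increased. These conditions concern boundedly many variables, and have probability bounded below in terms of $j$ and $\lambda_0$. Repeated trials prove the claim. ∎

### H. Hidden Nodes with Retransmissions

Here a collision delays the rear packet without destroying it, so pairs of packets repel. We now attach backoff variables to packets instead of times, which leaves the law unchanged. Number the packets in order of generation. Let $g_k$ be the generation time of packet $k$, and let $\xi_k(i)$ be its undisturbed hop time at node $i$. Put $w_k(i)=\sum_{l<i}(\xi_k(l)-\mu)$.

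**Lemma 7.** *Assume the hypotheses of Theorem 3. Let a fixed number of packets travel alone, with initial gaps that, divided by $\sqrt n$, converge to positive limits. Then all are delivered with probability tending to one.*

*Proof.* A *triple* occurs when three packets are within $D$ hops of one node. We show by induction on time that, before the first triple, no packet is discarded, and each successful transmission from a node $i$ starts after the preceding packet has reached $i+3$ or the BS. The initial gaps ensure this at node 0.

Let $A$ precede $B$, and let $A$ reach $i+2$ at time $e$. Then $B$ reaches $i$ no earlier than $e+T$. Adjacent nodes are thus never both occupied, and no CCA fails.

Suppose that $A$ is still at $i+2$ when $B$ arrives. Its hop is undisturbed, since otherwise there was a triple at time $e$. So its transmission starts by $e+20W+20$ and ends by $e+20W+20+T$. The first transmission of $B$ cannot finish before that of $A$ starts. It therefore either follows it or collides with it. A second transmission of $B$ starts no earlier than

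$$e+2T+40\ \ge\ e+20W+20+T,$$

and succeeds. This completes the induction.

Let $y_k(i)$ be the arrival time of packet $k$ at $i$, minus $\mu i$. Before the first triple, $y_k\ge y_{k-1}$, and $y_k-w_k$ is nondecreasing. The latter increases only when $y_k-y_{k-1}\le C$, and then by at most $S$. By the one-dimensional Skorokhod formula, the $y_k$ are within $O(1)$ of the walks $g_k+w_k$, each reflected off its predecessor.

After scaling, the gaps between these reflected walks converge to a reflected Brownian motion in the orthant. Its covariance $\Gamma$ is $\sigma^2$ times the tridiagonal matrix with entries $-1,2,-1$. Its reflection matrix $Q$ has 1 on the diagonal and $-1$ just below it. These satisfy the skew-symmetry condition

$$2\Gamma=Q\operatorname{diag}(\Gamma)+\operatorname{diag}(\Gamma)Q^{\mathsf T}.$$

Under this condition, a process started in the interior almost surely never has two coordinates equal to zero at once [11]. A triple requires two adjacent gaps of size $O(1)$, so its probability tends to zero. ∎

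*Proof of Theorem 3.* We split the stream into finite groups that do not interact. Regard the generation times as Poisson points on the real line, rounded up. The rounding changes only the $O(1)$ terms below.

Let $e_k(i)$ be the time by which each of the first $k$ packets has reached node $i$ or been discarded. Set $e_k(i)=e_k(n)$ for $i>n$. Let $\chi_k(i)$ indicate that packet $k$ reaches $i$ no earlier than $e_{k-1}(i+3)+T$ and that its first CCA there fails. A packet arriving that late, whose first CCA succeeds, makes an undisturbed hop. Hence

$$e_k(i+1)\le\max\{e_k(i)+\xi_k(i)+S\chi_k(i),\ \ e_{k-1}(i+3)+T+S\}. \tag{8}$$

If $\chi_k(i)=1$, the blocking transmission comes from $i-1$. It succeeds, because $i+1$ is empty and $i$ stays silent. So either packet $k$ is discarded, or node $i$ comes to hold two packets while $i+1$ holds none.

By Lemma 1(b), the counts $X_k=\sum_i\chi_k(i)$ have bounded mean per packet. By the Hardy–Littlewood maximal inequality, all but an $O(n^{-1/4})$ fraction of the indices $k$ satisfy

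$$\sum_{l=0}^mX_{k-l}\le n^{1/4}(m+1)\quad\text{for all }m<k. \tag{9}$$

Unroll (8) into a maximum over paths, as for queues in series [12]. A path through packets $k-m,\dots,k$ uses one interval of hops for each packet, and the intervals have total length at most $n+2m$. Let $V_l$ be the maximum, over intervals $I$, of the increment of $w_l$ over $I$ minus $|I|/(\varepsilon\sqrt n)$. Under (9), for large $n$ and all $i$,

$$e_k(i)-\mu i-g_k\le\frac{\sqrt n}{\varepsilon}+\sup_m\Big\{\sum_{l=0}^m\big(V_{k-l}+Cn^{1/4}\big)-(g_k-g_{k-m})\Big\}.$$

The variables $V_l/\sqrt n$ are independent and have bounded second moments. By Donsker's theorem and the continuity of Brownian paths, their limiting mean tends to zero with $\varepsilon$. Fix $\varepsilon$ so that this mean is below $1/(2\kappa)$. The supremum is then that of a random walk with negative drift. So the right side is $\sqrt n\,Z_k$, with $Z_k$ tight uniformly in $k$ and $n$. Similarly,

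$$Z_k'=n^{-1/2}\sup_{l>k}\Big\{\max_i|w_l(i)|-(g_l-g_{k+1})\Big\}$$

is tight. Both variables are independent of the gap $g_{k+1}-g_k$.

Suppose that (9) holds and that this gap exceeds $(Z_k+Z_k')\sqrt n+C$. Packet $l$ cannot reach $i$ before $g_l+\mu i+w_l(i)$. So no later packet reaches any node $i$ before $e_k(i+3)$, and the packets on the two sides of the gap never interact. Call such a gap a *cut*.

Call a gap *long* if it exceeds $L\sqrt n$. The fraction of long gaps that are not cuts is at most $\eta_L+o(1)$, where $\eta_L\to0$ as $L\to\infty$. The number of packets between successive long gaps is geometric. By the Cauchy–Schwarz inequality, all but a fraction $C\sqrt{\eta_L}+o(1)$ of packets lie in groups bounded by two cuts.

Such a group evolves as if it were alone. For fixed $L$ its size is tight, so Lemma 7 applies, and the group is delivered within $O(n)$ symbols with probability tending to one. Let $n\to\infty$ and then $L\to\infty$. The assertion about capacity follows because $\kappa$ is arbitrary. ∎

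## IV. Numerical Values and Comparison with Decoupling

With the default window, $\sigma^2=2100$ symbols², so $\sigma\approx0.733$ ms. Under (C), the capacity of a deep line is about $769/\sqrt n$ packets per second, whatever the packet length and retry limit. By (1), delivery probabilities of 0.99, 0.9 and 0.5 correspond to loads of about $12/\sqrt n$, $131/\sqrt n$ and $1049/\sqrt n$ packets per second.

These are limiting values. They require $\sigma\sqrt n$ to be large compared with a hop time, so they should not be applied to the ten-node networks simulated in [1].

Suppose instead that every node of the line is a source of rate $\kappa n^{-3/2}$. On an infinite line, the expectation in (2) solves $\sigma^2E''=\kappa\ell E$, so it equals $\operatorname{Ai}((\kappa/\sigma^2)^{1/3}\ell)/\operatorname{Ai}(0)$, as in [8]. Truncating to unit length changes it by at most $\mathbb P(B_\ell(1)>0)\le\ell/(\sigma\sqrt\pi)$. Hence, under (C),

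$$0\le\frac{|\operatorname{Ai}'(0)|}{\operatorname{Ai}(0)}\Big(\frac{\kappa}{\sigma^2}\Big)^{1/3}-\lim_{n\to\infty}\sqrt n\,\theta\le\frac1{\sigma\sqrt\pi}.$$

The ratio of Airy values is about 0.729. For large $\kappa$, the goodput grows as the cube root of the load.

**Proposition 4.** *Consider the fixed point equations of [1] for the line with $R=1$, error-free links and fixed backoff windows, allowing $r\le4$ transmissions in the discard formula. For each sufficiently small fixed $\lambda$, every solution has goodput of order $n^{-1/r}$.*

*Proof.* In the notation of [1], $\nu_0=\lambda$ and $\nu_{i+1}=\nu_i(1-\delta_i)$. The service rates, CCA rates and backoff fractions are bounded above and below by positive constants. So the nonempty probability $q_i$ and the CCA rate $\overline\beta_i$ are of order $\nu_i$.

Equations (7) and (9) of [1] bound the CCA failure probability $\alpha_i$ and the collision probability $\gamma_i$ by $C\max_{|j-i|\le2}\nu_j$. For small $\lambda$, this gives $\delta_i=O(\lambda)$, so neighbouring rates are comparable. The term $R_i^{(4)}$ of [1] gives $\gamma_i\ge\nu_i/C$ for $i\le n-2$.

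The discard formula now yields $\delta_i\asymp\nu_i^r$ for these $i$. Hence $\nu_{i+1}^{-r}-\nu_i^{-r}\asymp1$, and summing proves the claim. ∎

For the default unacknowledged protocol, decoupling therefore underestimates the goodput by a factor of order $\sqrt n$. For $r=4$ with a window satisfying (C), it overestimates the goodput by a factor of order $n^{1/4}$. The approximation treats the packet stream as freshly randomised at every hop. In the protocol, packets that have survived many hops are precisely those that have kept apart.

## V. Conclusion

For error-free links and interference along the routing tree, condition (C) makes a deep, lightly loaded IEEE 802.15.4 network behave as a system of coalescing Brownian motions. The limiting goodput depends on the protocol only through the variance of the first backoff. On a line with one-hop sensing, the resulting formula holds at every load. With hidden nodes, retransmissions and long packets, collisions space the packets out, and the square-root limit on capacity is exceeded.

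Several questions remain open. For $R\ge2$ at a fixed load, only the upper bound is proved. In the setting of Theorem 3, the true order of the capacity is not determined. Parameters that satisfy neither (C) nor $T\ge20W-20$ are not covered. The analysis also gives no rate of convergence and no per-source delivery probabilities in trees, and it does not treat link errors or interference between distant branches.

## References

[1] R. Srivastava and A. Kumar, "Performance analysis of beacon-less IEEE 802.15.4 multi-hop networks," arXiv:1201.3001, 2012.

[2] R. Srivastava, S. M. Ladwa, A. Bhattacharya and A. Kumar, "A fast and accurate performance analysis of beaconless IEEE 802.15.4 multi-hop networks," arXiv:1408.1225, 2014.

[3] P. Di Marco, P. Park, C. Fischione and K. H. Johansson, "Analytical modelling of IEEE 802.15.4 for multi-hop networks with heterogeneous traffic and hidden terminals," *Proc. IEEE GLOBECOM*, 2010.

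[4] F. Meier and V. Turau, "Analytical model for IEEE 802.15.4 multi-hop networks with improved handling of acknowledgements and retransmissions," arXiv:1501.07594, 2015.

[5] P. Momčilović and M. S. Squillante, "Linear loss networks," *Queueing Systems*, vol. 68, 2011.

[6] R. Arratia, *Coalescing Brownian Motions on the Line*, Ph.D. thesis, University of Wisconsin, 1979.

[7] M. Bramson and D. Griffeath, "Clustering and dispersion rates for some interacting particle systems on $\mathbb Z^1$," *Ann. Probab.*, vol. 8, 1980.

[8] C. R. Doering and D. ben-Avraham, "Diffusion-limited coagulation in the presence of particle input: exact results in one dimension," *Phys. Rev. Lett.*, vol. 62, 1989.

[9] O. Häggström, "Infinite clusters in dependent automorphism invariant percolation on trees," *Ann. Probab.*, vol. 25, 1997.

[10] B. Tóth and W. Werner, "The true self-repelling motion," *Probab. Theory Related Fields*, vol. 111, 1998.

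[11] R. J. Williams, "Reflected Brownian motion with skew symmetric data in a polyhedral domain," *Probab. Theory Related Fields*, vol. 75, 1987.

[12] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, vol. 1, 1991.
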